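# Finite and Exact Concave Minimization with Ordinary Concavity Cuts and Constraint Dropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure cutting plane algorithms for minimizing a concave function over a polytope in $\mathbb R^n$ are usually made finite by deepening the concavity cut or by adding cuts of another type. We show that neither is necessary if the algorithm may choose the vertex at which it cuts and may delete earlier cuts. For every concave function with bounded level sets, an explicit rule for these choices empties the polytope after finitely many ordinary concavity cuts and yields an exact global optimum. The rule needs no strict concavity, and at most $2n^3+3n^2$ earlier cuts are present when a cut is derived. For small tolerances $\varepsilon>0$ we determine the worst-case number of cuts that must be stored, up to one: $n$ always suffice, and $n-2$ do not. For $\varepsilon=0$, $2n^2+n$ suffice. These last two upper bounds are existence results. Algorithms that keep all their cuts are not covered.

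**Key words:** Concave minimization, Concavity cut, Tuy cut, Constraint dropping, Finite convergence.

## 1. Introduction

Let $P=\{x\in\mathbb R^n\mid Ax\le b\}$ be an $n$-dimensional polytope described by $m$ inequalities, and let $f:\mathbb R^n\to\mathbb R$ be concave. We consider the problem

$$\text{minimize } f(x)\quad\text{s.t. } x\in P. \tag{1.1}$$

Throughout, the level sets

$$L(\gamma)=\{x\in\mathbb R^n\mid f(x)\ge\gamma\} \tag{1.2}$$

are assumed to be bounded. Given $\varepsilon\ge0$, a point of $P$ is *$\varepsilon$-optimal* if its value exceeds the minimum by at most $\varepsilon$. The case $\varepsilon=0$ is called *exact*.

The basic cutting plane for (1.1) is the concavity cut of Tuy (1964). It is obtained by extending the edges at a vertex to the boundary of a level set and passing a hyperplane through the endpoints. A pure cutting plane algorithm adds such cuts until the polytope is empty. The cuts tend to become shallow as they accumulate (Zwart, 1971), and Porembski (2002) records as open whether the concavity cut by itself can enforce finite convergence.

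The standard remedies change the cuts. Majthay and Whinston (1974) add facial cuts, which eliminate faces of $P$ one at a time. Porembski (2001) deepens the concavity cut by cone adaptation and obtains finiteness for $\varepsilon>0$. Porembski (2002) extends this to $\varepsilon=0$ by selecting special vertices near the boundary of the level set. That result needs the FC condition, which excludes certain segments from this boundary. Finite exact methods based on branching were given by Shectman and Sahinidis (1998) and Locatelli and Thoai (2000). For other approaches see Horst and Tuy (1996).

Here the cut is left as it is. Every cut is derived at a vertex of the current polytope, and at a nondegenerate vertex it is exactly Tuy's cut. We control only the vertex, the binding constraints used if the vertex is degenerate, and the deletion of old cuts. The results are as follows.

1. An explicit rule solves (1.1) exactly in finitely many iterations, without the FC condition. It works with at most $2n^3+3n^2$ stored cuts (Theorem 3.1).
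2. There is always a finite run with at most $n$ stored cuts if $\varepsilon>0$, and with at most $2n^2+n$ if $\varepsilon=0$ (Theorem 4.1).
3. For $n\ge2$ and $0\le\varepsilon\le1/2$ there are instances with $f(x)=-\|x\|^2$ on which no run with at most $n-2$ stored cuts terminates (Theorem 4.2).

The upper bounds do not depend on $m$, on $f$, or on the size of a positive tolerance. They answer the above question affirmatively for algorithms that may drop cuts. We do not settle it for algorithms that keep every cut or that cut only at local optima, and we claim no useful bound on the number of iterations.

Deletion matters because a polytope with few constraints has well-conditioned vertices, at which the concavity cut is deep. The difficulty is to keep the constraints few without losing the progress already made.

Several ingredients have precedents. Lexicographic progress combined with the deletion of cuts goes back to Gomory (1963). Constraint dropping in convex programming was studied by Topkis (1970) and Eaves and Zangwill (1971). Our treatment of $\mathrm{bd}(P)$ follows the face-by-face idea of Majthay and Whinston, and the idea of enforcing exactness through the choice of vertices is Porembski's. Limits of cutting plane polytopes are used, for stronger cuts, by Bienstock, Chen and Muñoz (2020). The number of stored inequalities was studied for integer cutting plane proofs by Galesi, Pudlák and Thapen (2015), who showed that a constant number suffices to refute any unsatisfiable set of clauses.

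Section 2 specifies the algorithmic scheme. Section 3 develops the explicit rule. Section 4 treats the number of cuts that have to be stored.

## 2. Valid cuts and constraint dropping

We write a cut as $h(x)\ge0$ with $h$ affine. The algorithm maintains a list of cuts and an incumbent solution with value $\widehat f$. The *current polytope* $Q$ consists of the points of $P$ that satisfy the listed cuts. Initially the list is empty and the incumbent is any vertex of $P$. An iteration has four steps.

**Step 1.** Choose a vertex $w$ of $Q$ and a set of constraints binding at $w$ that defines a pointed $n$-dimensional cone
$$C=w+\mathrm{cone}(u_1,\dots,u_r)\supseteq Q,$$
where the $u_j$ are the unit directions of its edges. If exactly $n$ constraints are binding, $C$ is uniquely determined. At a degenerate vertex some may be omitted, as in Balas (1971).

**Step 2.** Let $y_j$ be the last point of $P$ on the ray $w+\tau u_j$, $\tau\ge0$. Update the incumbent with $w,y_1,\dots,y_r$, and put $\gamma=\widehat f-\varepsilon$.

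**Step 3.** Let $\tau_j=\max\{\tau\ge0\mid w+\tau u_j\in L(\gamma)\}$ and $z_j=w+\tau_ju_j$. The choice in Step 1 is admissible if all $\tau_j$ are positive. Take any basic solution $c$ of
$$c^{\mathsf T}(z_j-w)\ge1,\qquad j=1,\dots,r \tag{2.3}$$
(cf. Benson, 1999), and append the *concavity cut* $h(x)=c^{\mathsf T}(x-w)-1\ge0$ to the list.

**Step 4.** Stop if $Q$ is empty. Otherwise delete any cuts from the list.

A run *works with $M$ cuts* if the list contains at most $M$ cuts whenever Step 1 is executed.

We need two lower bounds on the step lengths. By Step 2,

$$\tau_j\ge\|y_j-w\|. \tag{2.4}$$

If $\varepsilon>0$, continuity gives $\delta_\varepsilon>0$ such that $f(y)\ge f(x)-\varepsilon$ whenever $x\in P$ and $\|y-x\|\le\delta_\varepsilon$. Then

$$\tau_j\ge\delta_\varepsilon. \tag{2.5}$$

LEMMA 2.1. *In every iteration, $\{x\in C\mid h(x)\le0\}\subseteq\mathrm{conv}(w,z_1,\dots,z_r)$. If $x\in P$ violates a cut derived so far, then $f(x)\ge\widehat f-\varepsilon$. Hence the incumbent is $\varepsilon$-optimal when the algorithm stops.*

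*Proof.* Write $x\in C$ as $w+\sum_j\mu_j(z_j-w)$ with $\mu_j\ge0$. By (2.3), $\sum_j\mu_j\le h(x)+1$, which gives the inclusion.

The second assertion follows by induction, since $\widehat f$ never increases. A point of $P$ that violates the new cut either violates an earlier cut or lies in $Q\subseteq C$. In the latter case it lies in $\mathrm{conv}(w,z_1,\dots,z_r)\subseteq L(\gamma)$. □

For a compact convex set $K$ and an affine function $g$, possibly constant, put
$$K[g]=\{x\in K\mid g(x)\le0\}.$$
We call this set a *cap* of $K$. If $F$ is a nonempty face of $P$, where $F=P$ is allowed, a cap of $Q\cap F$ is called a *cap in $F$*. The empty set has diameter zero. By compactness,

$$\text{every neighborhood of } K[g] \text{ contains } K[g-\eta] \text{ for all small } \eta>0. \tag{2.6}$$

Thus strict bounds on the size of a cap, and its inclusion in an open set, survive a slight enlargement.

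We say that $(Q\cap F)[g]$ can be *eliminated with $M$ cuts* if there is a finite sequence of iterations with the following properties:

- It deletes none of the cuts that are in the list at its start.
- At most $M$ further cuts are in the list whenever it executes Step 1.
- It ends with a polytope $Q'$ for which $(Q'\cap F)[g]=\emptyset$.

A cap that is removed in a single iteration is therefore eliminated with $0$ cuts. The polytope $P$ itself is the cap belonging to $g\equiv0$.

LEMMA 2.2. *Let $Q\ne\emptyset$, let $S$ be a subset of the listed cuts, and let $g$ be affine. All but at most $n$ cuts of $S$ can be deleted without changing $\min\{g(x)\mid x\in Q\cap F\}$, where $\min\emptyset=\infty$.*

*Proof.* If $Q\cap F\ne\emptyset$, keep the cuts of $S$ that belong to an optimal basis of this linear program in $\mathrm{aff}(F)$. Otherwise $\dim F\le n-1$. By Helly's theorem, at most $\dim F+1$ cuts of $S$ then suffice to keep the intersection empty. □

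Consequently we always assume that an elimination leaves at most $n$ new cuts in the list, unless the whole algorithm has stopped.

## 3. Finite convergence

### 3.1. INTRODUCTION

The argument has three stages. First, one concavity cut at a suitable vertex eliminates any sufficiently small cap in which the step lengths are bounded below. What counts as small depends on the number of constraints. Second, the elimination of a large cap is reduced to that of small caps, at the price of a number of additional cuts that does not depend on how small these caps are. This breaks the circular dependence between the depth of the cuts and their number. Third, a recursion over the faces of $P$ supplies the bound on the step lengths when $\varepsilon=0$.

### 3.2. SMALL CAPS

LEMMA 3.1. *Let $Q$ be described by at most $N$ inequalities, let $\delta>0$, and put*
$$\rho=\frac{\delta}{8nN^{n-1}}. \tag{3.7}$$
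*Let $D$ be a nonempty cap in $F$ with diameter less than $\rho$. Suppose that either*

*(a) $F=P$, $\varepsilon>0$ and $\delta=\delta_\varepsilon$, or*

*(b) the distance from $D$ to the relative boundary of $F$ exceeds $\delta$.*

*Then $D$ can be eliminated in one iteration.*

*Proof.* Let $K=Q\cap F$ and $d=\dim F$, and let $V$ be the linear space parallel to $F$. By (2.6) we can enlarge $D$ slightly and rescale its defining function. We may therefore assume that
$$D=\{x\in K\mid g(x)\le1\},\qquad \min_Kg=g(x_0)=0$$
for some $x_0\in K$.

*Choice of the vertex.* If $d=0$, take $w=x_0$. Otherwise choose $v\in V$ with $\|v\|\le1/(2\rho)$, and let
$$\widetilde g(x)=g(x)+v^{\mathsf T}(x-x_0).$$
For $x\in K\setminus D$ the point $x_0+(x-x_0)/g(x)$ lies in $D$, so $g(x)>\|x-x_0\|/\rho$. Hence $\widetilde g(x)>0=\widetilde g(x_0)$, and every minimizer of $\widetilde g$ over $K$ lies in $D$.

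Put $\beta=1/(4nN^{n-1})$. At most $N^{n-1}$ lines in $V$ are determined by $d-1$ of the constraint normals. Let $u$ be a unit vector on one of them, and let $\kappa_d$ be the volume of the $d$-dimensional unit ball. The vectors $v$ with $|\nabla g^{\mathsf T}u+v^{\mathsf T}u|\le\beta/\rho$ form a slab. Its share of the ball of radius $1/(2\rho)$ is at most
$$4\beta\kappa_{d-1}/\kappa_d\le2d\beta.$$
All these slabs together cover at most half of the ball. Choose $v$ outside them.

Take an optimal basis for minimizing $\widetilde g$ over $K$ in $\mathrm{aff}(F)$. Its $d$ constraints define a simplicial cone in $\mathrm{aff}(F)$ that contains $K$ and has its apex at a vertex $w\in D$. Let $u_1,\dots,u_d$ be its unit edge directions. Optimality gives $\nabla\widetilde g^{\mathsf T}u_j\ge0$, and the choice of $v$ then gives

$$\nabla\widetilde g^{\mathsf T}u_j\ge\beta/\rho,\qquad j=1,\dots,d. \tag{3.8}$$

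*Choice of the cone.* In case (a), let $C$ be this simplicial cone. By (2.5), $\tau_j\ge\delta$, and $h(z_j)=0$ for all $j$.

In case (b), $w$ lies in the relative interior of $F$. The constraints of $P$ binding at $w$ are therefore those that are binding on all of $F$, and the $d$ basic constraints are cuts. Let $C$ be defined by these $d$ cuts and all constraints of $P$ binding at $w$.

Let $W$ be the common kernel of the linear parts of the $d$ cuts. Then $\mathbb R^n=V\oplus W$, and $C-w$ is the direct sum of $\mathrm{cone}(u_1,\dots,u_d)$ and a pointed, full-dimensional cone in $W$. The edges of $C$ are those of the two summands. All of them start inside $P$, so (2.4) shows that the choice is admissible. It also gives $\tau_j\ge\delta$ for $j\le d$.

A basic solution of (2.3) satisfies $n$ linearly independent inequalities with equality, and at most $n-d$ of these belong to edges in $W$. Hence $h(z_j)=0$ for $j\le d$ in this case too.

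*Depth of the cut.* If $d=0$, then $h(w)=-1$ and we are done. Otherwise write $x\in D$ as $w+\sum_{j\le d}\mu_ju_j$ with $\mu_j\ge0$. We have
$$\widetilde g(x)-\widetilde g(w)\le1+\|v\|\rho\le3/2.$$
Thus (3.8) gives $\sum_j\mu_j\le3\rho/(2\beta)=3\delta/4$, and
$$h(x)=\sum_{j\le d}\mu_j/\tau_j-1\le-1/4.\qquad\square$$

### 3.3. FROM SMALL CAPS TO ARBITRARY CAPS

The following definition isolates the reduction we need.

DEFINITION 3.1. An integer $\sigma\ge0$ is a *sweep constant* if the following implication holds at every stage of the algorithm, for every face $F$, every relatively open set $\Omega\subseteq F$, every $\rho>0$ and every $M\ge0$.

Suppose that, whenever the list consists of the present cuts and at most $\sigma$ others, every cap in $F$ that lies in $\Omega$ and has diameter less than $\rho$ can be eliminated with $M$ cuts. Then every present cap in $F$ that lies in $\Omega$ can be eliminated with $\sigma+M$ cuts.

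PROPOSITION 3.1. *The number $2n^2$ is a sweep constant.*

*Proof.* After a translation and a change of scale we have $P\subseteq[0,1]^n$. Put $\theta=\min\{1,\rho/\sqrt n\}$. Call a cap in $F$ *$k$-thin* if it lies in $\Omega$ and its width in each of the first $k$ coordinates is less than $\theta$. We prove the following claim by downward induction on $k$.

*If at most $2nk$ cuts have been added to the present ones, every $k$-thin cap can be eliminated with $2n(n-k)+M$ cuts.*

For $k=n$ this follows from the hypothesis, and for $k=0$ it is the assertion. Let $k<n$, and let $(Q\cap F)[g]$ be $k$-thin. Choose $\eta>0$ such that $(Q\cap F)[g-\eta]$ is still $k$-thin. Denote by $K$ the intersection of $F$ with the changing current polytope. It always remains a subset of the initial $Q\cap F$. If it becomes empty, we are done.

We proceed in rounds. At the beginning of a round at most $n$ new cuts are in the list, and these are kept throughout the round. Let $t=\min_Kg$ at that moment. If $t>0$, the cap has been eliminated. Otherwise write $y$ for the $(k+1)$th coordinate, and put
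$$a_j=2^{-j}\eta,\qquad s_j=j\theta/3.$$
Throughout the round $g\ge t$ on $K$. We establish successively the inequalities

$$g_j:=g-t-a_j(s_j-y)\ge0\quad\text{on }K, \tag{3.13}$$

each with the help of at most $n$ further cuts.

For $j=0$, (3.13) holds because $g\ge t$ and $y\ge0$. Suppose that it holds for $j$. On the cap $K[g_{j+1}]$ we then have
$$\max\{0,\ a_j(s_j-y)\}\le g-t\le\tfrac12a_j(s_{j+1}-y).$$
It follows that
$$s_j-\theta/3\le y\le s_j+\theta/3,\qquad g\le t+a_j\theta/3\le\eta.$$
Hence this cap is $(k+1)$-thin. At most $2n(k+1)$ cuts have been added in total, so the induction hypothesis eliminates it with $2n(n-k-1)+M$ cuts. Now (3.13) holds for $j+1$. By Lemma 2.2 it remains true when all but $n$ of the cuts derived in this round are deleted.

After $T=\lceil6/\theta\rceil$ steps we have $s_T\ge2$, and (3.13) gives $g\ge t+a_T$ on $K$. Apply Lemma 2.2 to $g$ and all new cuts, and begin the next round.

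Each round raises $\min_Kg$ by at least the fixed amount $a_T$, so there are finitely many rounds. At most $2n+2n(n-k-1)+M$ new cuts are present whenever Step 1 is executed. □

COROLLARY 3.1. *Let $\sigma$ be a sweep constant.*

*(a) If $\varepsilon>0$, then $P$ can be eliminated with $\sigma$ cuts.*

*(b) For every $\varepsilon\ge0$, every cap in $F$ that lies in the relative interior of $F$ can be eliminated with $\sigma$ cuts.*

*Proof.* Let $N$ be $\sigma$ plus the present number of constraints. For (a), take $\Omega=F=P$ and $\delta=\delta_\varepsilon$. For (b), choose $\delta>0$ smaller than the distance from the cap to the relative boundary of $F$. Let $\Omega$ consist of the points of $F$ whose distance from this boundary exceeds $\delta$.

In both cases Lemma 3.1 verifies the hypothesis of Definition 3.1 with $M=0$ and $\rho$ as in (3.7). □

### 3.4. THE EXACT CASE

When $\varepsilon=0$, whole faces of $P$ may lie in the boundary of the level set, and the step lengths near them have no uniform lower bound. We deal with such faces locally, in order of increasing dimension.

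PROPOSITION 3.2. *Let $\sigma$ be a sweep constant, let $\varepsilon\ge0$ and $0\le i\le n$. Every cap of $Q$ that meets no face of $P$ of dimension less than $i$ can be eliminated with*
$$M_i=\sigma+(n-i)(\sigma+n)$$
*cuts.*

*Proof.* For $i=n$ this is Corollary 3.1(b) with $F=P$. Let $i<n$, and assume the assertion for $i+1$.

Let $Q[g]$ be the given cap. Choose $\eta>0$ such that $D^+=Q[g-\eta]$ also misses the faces of dimension less than $i$. Put $\Omega=\{x\in P\mid g(x)<\eta\}$. As long as the present cuts are kept, every cap that lies in $\Omega$ is a subset of $D^+$.

For a nonempty set $D\subseteq P$, let $F(D)$ be the intersection of all facets of $P$ that meet $D$. If there is no such facet, let $F(D)=P$.

Each $x\in D^+$ has an open neighborhood that meets only facets containing $x$. These facets intersect in a face of dimension at least $i$. Let $\rho$ be a Lebesgue number of this cover of the compact set $D^+$. Then

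$$\dim F(D)\ge i\quad\text{for every nonempty }D\subseteq D^+\text{ of diameter less than }\rho. \tag{3.14}$$

Now let $D=Q'[g']\subseteq\Omega$ be a nonempty cap of a later polytope $Q'\subseteq Q$, with diameter less than $\rho$. Put $F=F(D)$. Every proper face that meets $D$ is an intersection of facets that meet $D$, and so it contains $F$. In particular, $D\cap F$ lies in the relative interior of $F$.

By Corollary 3.1(b), we can eliminate $D\cap F$ with $\sigma$ cuts, leaving at most $n$ of them in the list. What remains of $D$ meets only faces that strictly contain $F$. By (3.14), these have dimension at least $i+1$. The induction hypothesis therefore eliminates the remainder with $M_{i+1}$ cuts.

Altogether, $D$ is eliminated with $\max\{\sigma,n+M_{i+1}\}=n+M_{i+1}$ cuts. Definition 3.1, applied to the face $P$, now eliminates $Q[g]$ with $\sigma+n+M_{i+1}=M_i$ cuts. □

Taking $\sigma=2n^2$, and $i=0$ in Proposition 3.2, we obtain the first main result from Lemma 2.1 and Corollary 3.1(a).

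THEOREM 3.1. *Let $f$ be concave on $\mathbb R^n$ with bounded level sets, and let $P$ be an $n$-dimensional polytope. With $\varepsilon=0$, the rule described above for choosing vertices and deleting cuts stops after finitely many iterations with an exact global optimum of (1.1). It works with $2n^3+3n^2$ cuts. If $\varepsilon>0$ and a number $\delta_\varepsilon$ as in (2.5) is known, the rule of Corollary 3.1(a) stops with an $\varepsilon$-optimal solution and works with $2n^2$ cuts.*

The choices made by these rules require only linear programming.

- Widths of caps, and lower bounds on their distances from the relative boundary of a face, are obtained from linear programs. The enlargements $\eta$ are found by repeated halving.
- In Lemma 3.1, a random $v$ works with probability at least $1/2$, and (3.8) can be checked on the optimal basis. A deterministic version tries a dense sequence of vectors $v$.
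- The number $\rho$ in (3.14) need not be known. Computing $F(D)$ takes $m$ feasibility tests. If $\dim F(D)<i$, delete the cuts of the present sweep, halve $\rho$ and restart the sweep. By (3.14), this happens only finitely often.

In particular, the exact rule needs no list of the vertices or faces of $P$, and no information about $f$ beyond Steps 2 and 3.

## 4. The number of stored cuts

### 4.1. REDUCING THE NUMBER OF CUTS

The sweep in Proposition 3.1 keeps separate cuts for each of its $n$ levels. We now show that a single set of $n$ cuts can serve all levels. The proof passes to limits of polytopes. We use Blaschke's selection theorem: the nonempty compact convex subsets of $P$ form a compact space in the Hausdorff metric (Schneider, 2014, Section 1.8). For affine $a$, the number $\min_Ka$ depends continuously on $K$ in this metric.

Fix a face $F$, a relatively open set $\Omega\subseteq F$, a number $\rho>0$ and an integer $q\ge1$. Call a cap *small* if it lies in $\Omega$ and has diameter less than $\rho$.

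DEFINITION 4.1. A nonempty family $\mathcal K$ of nonempty compact convex subsets of $F$ is *persistent* if it has the following property. For every $K\in\mathcal K$ and every small cap $K[g]$, there are a nonempty compact convex set $K'\subseteq K$ and sets $K_1,\dots,K_q\in\mathcal K$, not necessarily distinct, such that $g>0$ on $K'$ and

$$\min_{K'}a=\max_{1\le i\le q}\ \min_{K_i}a\qquad\text{for every affine function }a. \tag{4.15}$$

For an empty cap this holds trivially, with $K'=K_i=K$.

LEMMA 4.1. *The closure of a persistent family is persistent.*

*Proof.* Let $K^\nu\to K$ with $K^\nu\in\mathcal K$, and let $K[g]$ be small. Choose $\eta>0$ such that $K[g-\eta]$ is small. Every accumulation point of points $x^\nu\in K^\nu[g-\eta]$ lies in $K[g-\eta]$. Hence $K^\nu[g-\eta]$ is small for large $\nu$.

Apply persistence to these caps, and pass to a subsequence along which all $q+1$ resulting sets converge. The limits satisfy (4.15), and the limit $K'$ is a subset of $K$ on which $g\ge\eta>0$. □

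LEMMA 4.2. *Let $\mathcal K$ be closed and persistent, let $\ell$ be affine, and put $t=\max_{K\in\mathcal K}\min_K\ell$. Then the family*
$$\mathcal K_\ell=\{K\cap\{\ell=t\}\mid K\in\mathcal K,\ \min_K\ell=t\}$$
*is persistent.*

*Proof.* The maximum is attained by compactness, so $\mathcal K_\ell$ is nonempty. Let $G=K\cap\{\ell=t\}$ be a member, and let $G[g]$ be small. As $\lambda\to\infty$, the compact sets $K[g+\lambda(\ell-t)]$ decrease to $G[g]$. One of them is therefore small. Let $K',K_1,\dots,K_q$ be the sets that persistence provides for this cap.

By (4.15), $\min_{K'}\ell\le t$. Since $K'\subseteq K$, equality holds. Thus $G'=K'\cap\{\ell=t\}$ is a nonempty subset of $G$ on which $g>0$.

For any compact convex set $H$ and affine $a$,
$$\lim_{\lambda\to\infty}\ \min_H\,\bigl(a+\lambda(\ell-t)\bigr)=
\begin{cases}\min_{H\cap\{\ell=t\}}a&\text{if }\min_H\ell=t,\\[2pt] -\infty&\text{if }\min_H\ell<t.\end{cases}$$
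Apply (4.15) to $a+\lambda(\ell-t)$ and let $\lambda\to\infty$. This gives (4.15) for $G'$ and the sets $K_i\cap\{\ell=t\}$ with $\min_{K_i}\ell=t$. There is at least one such set, and all of them belong to $\mathcal K_\ell$. □

PROPOSITION 4.1. *The number $n$ is a sweep constant.*

*Proof.* Assume the hypothesis of Definition 3.1 with $\sigma=n$. Suppose that a cap $D=(Q\cap F)[g]\subseteq\Omega$ cannot be eliminated with $n+M$ cuts.

Consider all finite sequences of iterations that keep the present cuts and have at most $n+M$ further cuts in the list at Step 1. Let $\mathcal R$ consist of the sets $Q'\cap F$ reached by such sequences with at most $n$ further cuts in the list at the end. The empty sequence is included. By our supposition, every set reached meets $D$. In particular,

$$K\subseteq Q\cap F\quad\text{and}\quad\min_Kg\le0\qquad\text{for all }K\in\mathcal R. \tag{4.16}$$

The family $\mathcal R$ is persistent with $q=4^n$. Indeed, let $K\in\mathcal R$ have a small cap. By hypothesis we can eliminate this cap within the allowance of $n+M$ cuts. This gives a set $K'\subseteq K$, defined with at most $2n$ further cuts, and $K'$ is nonempty because it meets $D$. Let the $K_i$ be the sets obtained by retaining at most $n$ of these further cuts, in all possible ways. They belong to $\mathcal R$ and contain $K'$. Lemma 2.2 gives (4.15).

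Now apply Lemma 4.1, and then Lemma 4.2 with $\ell=g$. By (4.16), which also holds in the closure of $\mathcal R$, the result is a persistent family of subsets of $D$. Repeat these two operations with $\ell$ equal to each of the $n$ coordinate functions in turn. We arrive at a persistent family whose only member is a singleton $\{p\}$ with $p\in D\subseteq\Omega$.

The cap of $\{p\}$ belonging to the zero function is $\{p\}$ itself, and it is small. Persistence now requires a nonempty set on which the zero function is positive. This is a contradiction. □

Corollary 3.1(a) and Proposition 3.2 with $\sigma=n$ give the second main result.

THEOREM 4.1. *Let $f$ be concave on $\mathbb R^n$ with bounded level sets, and let $P$ be an $n$-dimensional polytope. For every $\varepsilon>0$ there is a finite run that works with $n$ cuts and stops with an $\varepsilon$-optimal solution. For $\varepsilon=0$ there is a finite run that works with $2n^2+n$ cuts and stops with an exact global optimum.*

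Unlike Theorem 3.1, this theorem proves that such runs exist without describing them.

### 4.2. A LOWER BOUND

With too few cuts, every edge used in Step 3 lies in a constraint hyperplane of $P$. We exhibit a point that then survives forever. Arguments of this kind were used by Gomory and Hoffman (1963) for Dantzig's cuts in integer programming.

THEOREM 4.2. *Let $n\ge2$, $f(x)=-\|x\|^2$ and $0\le\varepsilon\le1/2$. Let $P$ be any polytope that contains the ball of radius $9/10$ about the origin and is contained in the unit ball. In every run that works with $n-2$ cuts, the origin satisfies all cuts. Hence no such run terminates.*

*Proof.* Assume inductively that $0\in Q$, and consider the next iteration. Along each edge of $C$, at least $n-1$ of the constraints defining $C$ are binding. At most $n-2$ of them are cuts. Thus $w$ and $z_j$ lie in a common constraint hyperplane of $P$, say $a^{\mathsf T}x=\alpha$, with $\|a\|=1$ and $\alpha\ge9/10$.

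Since $\gamma\ge-1-\varepsilon\ge-3/2$, both points have squared norm at most $3/2$. Splitting them into components parallel and orthogonal to $a$ gives
$$w^{\mathsf T}z_j\ge\alpha^2-(3/2-\alpha^2)>0.$$
Also $w^{\mathsf T}w>0$. Hence $0\notin\mathrm{conv}(w,z_1,\dots,z_r)$. Since $0\in Q\subseteq C$, Lemma 2.1 shows that $h(0)>0$. □

For $n\ge2$ and $0<\varepsilon\le1/2$, the least number of stored cuts that suffices for all instances is therefore $n-1$ or $n$. For $\varepsilon=0$ it lies between $n-1$ and $2n^2+n$. We leave these gaps open, as well as the question whether a suitable choice of vertices ensures termination when no cut is ever deleted.

## References

Balas, E. (1971), Intersection Cuts – A New Type of Cutting Planes for Integer Programming, *Operations Research* 19, 19–39.

Benson, H.P. (1999), Generalized γ-Valid Cut Procedure for Concave Minimization, *Journal of Optimization Theory and Applications* 102, 289–298.

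Bienstock, D., Chen, C. and Muñoz, G. (2020), Outer-Product-Free Sets for Polynomial Optimization and Oracle-Based Cuts, *Mathematical Programming* 183, 105–148.

Eaves, B.C. and Zangwill, W.I. (1971), Generalized Cutting Plane Algorithms, *SIAM Journal on Control* 9, 529–542.

Galesi, N., Pudlák, P. and Thapen, N. (2015), The Space Complexity of Cutting Planes Refutations, *Proceedings of the 30th Conference on Computational Complexity*, 433–447.

Gomory, R.E. (1963), An Algorithm for Integer Solutions to Linear Programs, In: *Recent Advances in Mathematical Programming*, Graves, R.L. and Wolfe, P. (eds.), McGraw-Hill, New York, pp. 269–302.

Gomory, R.E. and Hoffman, A.J. (1963), On the Convergence of an Integer-Programming Process, *Naval Research Logistics Quarterly* 10, 121–123.

Horst, R. and Tuy, H. (1996), *Global Optimization (Deterministic Approaches)*, 3rd edition, Springer, Berlin.

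Locatelli, M. and Thoai, N.V. (2000), Finite Exact Branch-and-Bound Algorithms for Concave Minimization over Polytopes, *Journal of Global Optimization* 18, 107–128.

Majthay, A. and Whinston, A. (1974), Quasi-Concave Minimization Subject to Linear Constraints, *Discrete Mathematics* 9, 35–59.

Porembski, M. (2001), Finitely Convergent Cutting Planes for Concave Minimization, *Journal of Global Optimization* 20, 113–136.

Porembski, M. (2002), Cone Adaptation Strategies for a Finite and Exact Cutting Plane Algorithm for Concave Minimization, *Journal of Global Optimization* 24, 89–107.

Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition, Cambridge University Press, Cambridge.

Shectman, J.P. and Sahinidis, N.V. (1998), A Finite Algorithm for Global Minimization of Separable Concave Programs, *Journal of Global Optimization* 12, 1–36.

Topkis, D.M. (1970), Cutting-Plane Methods without Nested Constraint Sets, *Operations Research* 18, 404–413.

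Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics* 5, 1437–1440.

Zwart, P. (1971), Computational Aspects of the Use of Cutting Planes in Global Optimization, *Proceedings of 1971 Annual Conference ACM*, 457–465.
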